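\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SL}{\mathrm{SL}_2}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\K}{\mathbb{K}}

\begin{document}

\title{Average-case hardness of the exact Jones polynomial, and an easy to hard
transition in random links under the randomized exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Jones polynomial of a diagram with random crossings is a Potts spin glass
partition function. We study the cost of computing it exactly on typical
samples. Our first ensemble consists of the links bounded by $N$ stacked disks
joined by random half-twisted bands with mean degree $Z$. For $Z<1$ the
polynomial is found in polynomial time with probability tending to one. For
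every $Z>1$ this is impossible, assuming the randomized exponential time
hypothesis. This gives a precise form to a conjecture of Hu, Ronhovde, and
Nussinov. Under the same hypothesis, the same impossibility holds for square
lattice knots with independently switched crossings. For uniformly random braid
words on $N$ strands, of polynomial length at least $N^5$, we give
polynomial-time randomized reductions from the worst case. Computing the Jones
polynomial of nine tenths of their closures is $\#\mathrm{P}$-hard. Computing
only its exact value at $e^{2\pi i/p}$, for a prime $p\ge5$, on nine tenths of
the closures is $\mathrm{Mod}_p\mathrm{P}$-hard. The reductions make changes
too sparse to be detected, and then remove the surrounding disorder by passing
to the point where overcrossings and undercrossings coincide.
\end{abstract}

\maketitle

\section{Introduction}

Many random computational problems appear to pass sharply from an easy phase to
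a hard one. Satisfiability \cite{monasson} and community detection
\cite{decelle,hrn} are well-known examples. The evidence for the hard phase is
usually the failure of particular algorithms. It is seldom possible to show
that a fast algorithm for typical samples would solve a hard problem in the
worst case.

Hu, Ronhovde, and Nussinov \cite{hrn} studied such transitions for Potts models
on graphs with random ``noise'' edges. Since the Jones polynomial is a Potts
partition function, they conjectured that random knots undergo related
transitions. They did not specify an ensemble. Here we exhibit an ensemble of
links in which the cost of the Jones polynomial has a sharp threshold, under a
standard worst-case hypothesis. We also prove average-case hardness in two
familiar ensembles of knots.

In the worst case the Jones polynomial is $\#\mathrm{P}$-hard to compute
\cite{jvw,vertigan}, and even to approximate \cite{kuperberg}. The hard
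diagrams in those proofs are carefully designed and atypical. Lattice knots with
random crossings were studied as Potts spin glasses in
Refs.~\cite{nechaev,vasilyev}. Mann and Bremner \cite{mann} based an argument
for quantum advantage on the conjecture that Jones values of random braids are
hard to approximate on average. We know of no earlier reduction from the worst
case to a random knot ensemble, even for exact computation.

The usual route to average-case hardness is interpolation along a line through
the worst-case instance \cite{lipton,gemmell}. It applies to quantum circuits
with continuously distributed gates \cite{bouland} and to spin glasses with
Gaussian couplings \cite{gamarnik}, where each random parameter takes many
values. Binary disorder has been handled for polynomials of small degree, such
as clique counts \cite{bbb}. In a knot diagram each crossing has only two
values, and the partition function has full degree in them.

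We therefore leave almost all of the disorder untouched. We alter a few
crossings, chosen at random among many equivalent candidates, so that the sample
remains typical. Combining the answers for several alterations gives the
partition function with formal operators inserted at the chosen places. Only
then do we set $t=1$. At this point the other crossings become transparent, and
the random link merely wires the inserted operators together. This last fact
underlies the theory of finite type invariants \cite{birmanlin,barnatan}. Our
contribution is to turn it into a reduction.

The paper is organized as follows. Section \ref{sec:potts} fixes notation,
Sec.~\ref{sec:models} defines the ensembles, and Sec.~\ref{sec:results} states
the theorems. Section \ref{sec:criterion} gives a general criterion for
hardness, which Sec.~\ref{sec:transition} applies to lattice knots and band
links. Section \ref{sec:braids} treats random braids, using two algebraic lemmas
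proved in the appendices.

\section{Potts model and the Jones polynomial}
\label{sec:potts}

Let $D$ be an oriented link diagram with writhe $w(D)$, $c(D)$ components, and
Jones polynomial $V_D(t)$. Up to an explicit factor, $V_D$ is the partition
function of a Potts model on the checkerboard graph of $D$ \cite{kauffman}. The
number of states is $q=t+2+t^{-1}$. Each crossing is a bond with Boltzmann
factor $-t$ or $-t^{-1}$, and switching the crossing exchanges the two.

We put
\[
 t^{1/2}=-u^{-1},\qquad z=u-u^{-1},\qquad \delta=u+u^{-1},\qquad
 F(D)=u^{2w(D)}\,\delta\,V_D .
\]
Computing $F(D)\in\mathbb{Z}[u^{\pm1}]$ is equivalent to computing $V_D$. The
skein relation becomes
\begin{equation}
 F(D_+)=F(D_-)+zF(D_0),\qquad F(D)\big|_{u=1}=2^{c(D)},
 \label{eq:skein}
\end{equation}
where $D_+$, $D_-$, and $D_0$ have a positive crossing, a negative crossing, and
the oriented smoothing at one place.

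Draw one component as a circle and each of its self-crossings as a chord. For a
set $S$ of chords, let $c(S)$ be the number of circles obtained from this circle
by smoothing $S$. The swap operator on $\mathbb{C}^2\otimes\mathbb{C}^2$ is
$P=\frac12\sum_{a=0}^3\tau_a\otimes\tau_a$, where $\tau_0=1$ and
$\tau_1,\tau_2,\tau_3$ are the Pauli matrices. Inserting $P$ reconnects two
strands exactly as smoothing does, and a closed strand contributes a factor $2$.
Hence
\begin{equation}
 2^{c(S)}=2^{-|S|}\sum_{a\in\{0,1,2,3\}^S}\tr\prod\tau_{a} .
 \label{eq:pauli}
\end{equation}
The product runs once around the circle, with one factor for each endpoint,
carrying the label of its chord.

\section{Construction of the random links}
\label{sec:models}

Let $\sigma_1,\dots,\sigma_{N-1}$ be the standard generators of the braid group.
Words and operator products are read along the orientation. We consider three
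ensembles.

\emph{Band links.} For $i<j$, the band generator \cite{bkl} is
\[
 a_{ij}=(\sigma_{j-1}\cdots\sigma_{i+1})\,\sigma_i\,
        (\sigma_{j-1}\cdots\sigma_{i+1})^{-1}.
\]
Fix a rational $Z>0$. Take a Poisson number of independent uniform letters
$a_{ij}^{\pm1}$, with mean $Z(N-1)/2$, and close the braid. The link bounds an
embedded surface made of $N$ stacked disks and one half-twisted band per letter
\cite{rudolph}. The disks and bands form a random multigraph of mean degree
asymptotic to $Z$. The bands play the part of the noise edges of
Ref.~\cite{hrn}.

\emph{Lattice knots.} Take the alternating diagram whose checkerboard graph is
the square grid with $L\times(L+1)$ vertices. Its Potts bonds are all equal.
Switch each crossing independently with probability $\varepsilon$. At
$\varepsilon=1/2$ this is an ensemble of the kind studied in
Ref.~\cite{vasilyev}.

\emph{Random braids.} Close a word of $\ell$ independent uniform letters
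$\sigma_i^{\pm1}$. If $\ell\equiv N-1\pmod 2$, we may also condition the closure
to be a knot.

The parameters $\varepsilon(L)$ and $\ell(N)$ are rational and computable in
polynomial time. An algorithm receives the diagram and may be randomized. Its
success probability refers to both the sample and its own coins. ``With high
probability'' (w.h.p.) means with probability tending to one.

\section{Easy and hard phases}
\label{sec:results}

The randomized exponential time hypothesis (rETH) states that, for some
$\gamma>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time
$O(2^{\gamma n})$. We use only the following standard consequence \cite{chkx}.
There is no constant $C$ such that, for every fixed $h$, a bounded-error
algorithm detects an $h$-clique in an $m$-vertex graph in time $O(m^C)$.

\begin{theorem}\label{thm:band}
For band links with $Z<1$, a polynomial-time algorithm computes the Jones
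polynomial w.h.p. For every $Z>1$, under rETH, no polynomial-time algorithm
does so.
\end{theorem}

\begin{theorem}\label{thm:lattice}
Fix $\eta>0$ and let $L^{-2+\eta}\le\varepsilon\le1/2$. Under rETH, no
polynomial-time algorithm computes the Jones polynomial of lattice knots w.h.p.
\end{theorem}

For random braids we can tolerate a constant error rate, and one value of the
polynomial is already hard.

\begin{theorem}\label{thm:braid}
Consider random braids with $N^5\le\ell\le N^{O(1)}$, either unconditioned or
conditioned to close to a knot.

(a) If a polynomial-time algorithm computes the Jones polynomial with
probability at least $9/10$ for all large $N$, then
$\mathrm{P}^{\#\mathrm{P}}\subseteq\mathrm{BPP}$.

(b) Fix a prime $p\ge5$. If a polynomial-time algorithm computes the cyclotomic
integer $V_D(e^{2\pi i/p})$ exactly with probability at least $9/10$ for all
large $N$, then $\mathrm{Mod}_p\mathrm{P}\subseteq\mathrm{BPP}$.
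\end{theorem}

Either conclusion implies $\mathrm{NP}\subseteq\mathrm{BPP}$, the second by
Ref.~\cite{vv}. Part (b) concerns a single Potts model, with
$q=4\cos^2(\pi/p)$. At $p=5$ the braid generators act as a finite gate set that
is universal for quantum computation \cite{flw}.

\section{A criterion for hardness}
\label{sec:criterion}

\subsection{Hidden changes}

\begin{lemma}\label{lem:hide}
Consider independent random variables, each taking each of its possible values
with probability at least $\mu$. Fix $g$ disjoint families of $R$ variables, and
one possible value for each family. In each family, overwrite a uniformly chosen
variable with that value. The joint law changes by at most
$(e^{g/(\mu R)}-1)^{1/2}$ in total variation.
\end{lemma}

\begin{proof}
For one family the likelihood ratio is
$R^{-1}\sum_j\mathbf{1}_{A_j}/\Pr(A_j)$, where $A_j$ is the event that variable
$j$ has the given value. Its second moment is at most $1+1/(\mu R)$. The ratios
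of different families are independent, so their product has variance at most
$e^{g/(\mu R)}-1$. Apply the Cauchy--Schwarz inequality.
\end{proof}

Suppose that a random diagram with size parameter $n$ can be sampled in
polynomial time, up to a vanishing error in total variation, in two stages. The
first stage fixes the oriented curves and possibly some crossing signs. The
second gives independent signs to the remaining, \emph{free}, crossings, each
sign having probability at least $\mu$.

\begin{proposition}\label{prop:criterion}
Suppose that w.h.p.\ the first stage also supplies $M$ disjoint arcs of one
component, any two of which meet at a free crossing. Suppose that
$\mu M^2\ge n^{\eta}$ for a fixed $\eta>0$. Then, under rETH, no
polynomial-time algorithm computes the Jones polynomial w.h.p.
\end{proposition}

For the rest of this section, assume that such an algorithm exists.

\subsection{Removing the disorder}

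Consider any system of $g$ chords with distinct endpoints on a circle, divided
into $k$ types, where $k$ is a constant. A \emph{transversal} is a set
containing exactly one chord of each type. We show how to compute
\begin{equation}
 \Sigma=\sum_{S\ \mathrm{transversal}}2^{c(S)}
 \label{eq:Sigma}
\end{equation}
w.h.p.\ in time $O(g^{C})$, with $C$ independent of $k$.

Sample a diagram with $n=\lceil g^{4/\eta}\rceil$. Merge consecutive arcs into
$2g$ disjoint longer arcs, any two of which meet at $R=\lfloor M/2g\rfloor^2$ or
more free crossings. Assign these arcs to the $2g$ endpoints in cyclic order.
For each chord, choose uniformly one of $R$ free crossings between its two arcs.
The chosen crossings form the given chord system.

For $I\subseteq\{1,\dots,k\}$, let $D^I$ be the diagram in which the chosen
crossings with types in $I$ are positive and the other chosen crossings are
negative. All remaining signs are the same for every $I$. Since
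$g/(\mu R)=O(1/g)$, Lemma \ref{lem:hide} shows that each $D^I$ is within $o(1)$
of the ensemble in total variation. The algorithm therefore finds all $2^k$
polynomials $F(D^I)$ w.h.p.

Let $D_S$ be $D^\emptyset$ with the crossings in $S$ smoothed. Expand every
positive chosen crossing by Eq.~(\ref{eq:skein}). Inclusion--exclusion gives
\begin{equation}
 \sum_I(-1)^{k-|I|}F(D^I)=\sum_{S\ \text{meets every type}}z^{|S|}F(D_S).
\end{equation}
Divide by $z^k$ and set $u=1$. Only transversals survive, and the result is
$2^{c(D^\emptyset)-1}\Sigma$. The random signs have dropped out.

\subsection{Counting cliques}

Fix $h\ge2$ and a graph $G$ with $m$ vertices. Divide a circle into zones
$I_1,\dots,I_h,I_h',\dots,I_1'$, in this order. Divide each $I_i$ into $m$
blocks, one for each vertex of $G$. We use two kinds of chord types.

For each $i$ there is an \emph{anchor} type, with one chord from each block of
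$I_i$ to $I_i'$. Next, let $e_1,\dots,e_r$ be the pairs in $\{1,\dots,h\}$. Each
entry of the list
\begin{equation}
 e_1,\dots,e_r,e_r,\dots,e_1
 \label{eq:list}
\end{equation}
is a separate type. An entry $\{i,j\}$ with $i<j$ has a chord from block $v$ of
$I_i$ to block $v'$ of $I_j$ for every ordered adjacent pair $(v,v')$. There are
$k=h^2$ types and $g=O(m^2)$ chords.

It remains to order the endpoints within blocks. Let $x_0,x_1,\dots,x_{2h-2}$ be
the types that meet $I_i$, with the anchor first and the rest in the order of
(\ref{eq:list}). Starting from $x_0$, place each successive $x_j$ either after
all earlier types, with sign $+$, or before all of them, with sign $-$. Sort the
endpoints in every block of $I_i$ by the resulting order of types. Make these
choices separately for each $i$. Let $\Sigma^*$ be the sum of
Eq.~(\ref{eq:Sigma}) over all choices, weighted by the product of the signs. It
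has a constant number of terms. We claim that
\begin{equation}
 \Sigma^*=\kappa_h\times\#\{\text{ordered $h$-cliques of }G\},\qquad\kappa_h>0.
 \label{eq:cliques}
\end{equation}

Fix a transversal. Suppose that its endpoints in some $I_i$ are not all in one
block, and let $x_j$ be the first type whose block differs from that of $x_0$.
The choice made for $x_j$ affects only its order relative to
$x_0,\dots,x_{j-1}$, which lie in another block. The two choices give the same
chord diagram with opposite signs, so the transversal contributes zero.

The other transversals select one vertex in each $I_i$, and they correspond to
the ordered $h$-cliques. Each contributes the same number $\kappa_h$, which we
evaluate by Eq.~(\ref{eq:pauli}). The signed sum in $I_i$ produces the nested
commutator $[\cdots[[\tau_{a_i},\tau_{b_1}],\tau_{b_2}],\cdots]$, where $a_i$ is
the label of the anchor. It vanishes if any label is $0$.

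On traceless matrices, $X\mapsto[X,\tau_b]$ equals $-2S_b$, where
$S_1,S_2,S_3$ are the spin-one operators. Summing over the label of an entry
$\{i,j\}$ thus applies $2\,\mathbf{S}_i\cdot\mathbf{S}_j$ to
$\tau_{a_1}\otimes\cdots\otimes\tau_{a_h}$. Take these $3^h$ tensors as an
orthonormal basis. The operator $2\,\mathbf{S}_i\cdot\mathbf{S}_j$ is Hermitian
with eigenvalues $-4,-2,2$. The list (\ref{eq:list}) is a palindrome, so the
product of all these operators is $B^*B$ with $B$ invertible.

Let $\Theta$ be the linear map that multiplies the $h$ tensor factors into one
$2\times2$ matrix. The primed zones contribute
$\tau_{a_h}\cdots\tau_{a_1}=(\tau_{a_1}\cdots\tau_{a_h})^*$. With the
Hilbert--Schmidt inner product on $2\times2$ matrices, we obtain
\[
 \kappa_h=2^{-h}\tr(\Theta^*\Theta B^*B)
         =2^{-h}\|\Theta B^*\|_{\mathrm{HS}}^2>0 .
\]
This proves Eq.~(\ref{eq:cliques}). We can thus detect $h$-cliques in time
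$O(m^{2C})$ for every fixed $h$, contradicting rETH. Proposition
\ref{prop:criterion} follows.

\section{Lattice knots and band links}
\label{sec:transition}

\subsection{Lattice knots}

The curve underlying a lattice knot is a diagonal billiard path on an
$L\times(L+1)$ table. At unit horizontal speed its coordinates have periods $2L$
and $2(L+1)$, and it closes after time $2L(L+1)$. Cut it at generic points into
$L$ arcs of duration $2(L+1)$. Each arc touches all four sides. A path from the
left side to the right side meets every path from top to bottom, so any two of
the arcs cross. Proposition \ref{prop:criterion} applies with $n=M=L$ and
$\mu=\varepsilon$. This proves Theorem \ref{thm:lattice}.

\subsection{Band links at $Z<1$}

A disk with no band bounds a split unknot. It may be deleted at the cost of a
factor $\delta$. A disk with exactly one band can be retracted along that band
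without changing the link. In both cases the remaining surface is again that of
a band word. Repeating these steps leaves the $2$-core of the multigraph.

For $Z<1$, w.h.p.\ every component of the multigraph has at most one cycle. The
expected number of vertices on cycles is at most $\sum_{j\ge2}Z^j$. Hence
w.h.p.\ the core has at most $\log\log N$ bands, and its diagram has
$O((\log\log N)^2)$ crossings. Its Potts sum can be enumerated in polynomial
time.

\subsection{Band links at $Z>1$}

The first stage samples the pairs $\{i,j\}$. The free crossings are the central
letters $\sigma_i^{\pm1}$ of the bands, so $\mu=1/2$. The band $a_{ij}^{\pm1}$
induces the transposition $(i\,j)$, and its free crossing is between the two
strands that it exchanges.

Generate the word as an early part followed by an independent late part, whose
length is Poisson with mean $N^{1/3}$. Let $\pi$ be the permutation of the early
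part. There each pair occurs a Poisson number of times with mean $Z'/N$, where
$Z'\to Z$. Call a cycle of $\pi$ \emph{long} if its length is at least
$\log^2N$.

We use two results on random transpositions. By Schramm's theorem
\cite{schramm}, for $Z>1$ the cycle lengths of $\pi$, divided by the size of the
giant component, converge to the Poisson--Dirichlet law. In particular, w.h.p.\
some cycle has length at least $N/\log N$. Berestycki and Kozma \cite{bk} showed
that the expected number of cycles of length $j$ is
\begin{equation}
 \binom Nj\left[\frac{x^{N-j+1}(1-x)^{j-1}}{j}
   +\int_x^1y^{N-j}(1-y)^{j-1}\,dy\right],\qquad x=e^{-Z'j/N}.
\end{equation}
The integral contributes at most $1/j$. The first term contributes at most
\[
 \frac{N}{Z'j^2}\Pr[\mathrm{Bin}(N,1-x)=j].
\]
Since $Z>1$, there is a $\gamma>0$ such that this probability is at most
$e^{-\gamma j}$ for $j\le\gamma N$. The first terms with $j>\gamma N$ sum to
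$O(1)$. The expected number of long cycles is thus $O(\log N)$, and w.h.p.\
there are at most $\log^2N$.

The following also hold w.h.p. The late pairs are disjoint, no short cycle
contains two of their points, and the number $b$ of late pairs with both points
on long cycles is at least $N^{0.3}$. Let $\mathcal X$ be the set of the $2b$
points of these pairs, and let $\iota$ be the matching that they define. Given
$\pi$, $\mathcal X$, and the other late pairs, $\iota$ is uniform.

Let $\psi$ be the first-return map of $\pi$ on $\mathcal X$. It has at most
$\log^2N$ cycles. Any other late pair only sends a strand once around a short
cycle and back. Hence a strand that enters the late part at $x\in\mathcal X$
next enters it at a point of $\mathcal X$ at $\phi(x)=\psi(\iota(x))$. Disjoint
segments of a cycle of $\phi$ therefore give disjoint arcs of one component. Two
such arcs meet at a free crossing whenever $\iota$ joins the two segments.

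Suppose first that $\psi$ is replaced by a uniform permutation. Then $\phi$ is
uniform and independent of $\iota$. The mean of $2^{\#\mathrm{cycles}}$ is
$2b+1$, so $\phi$ has more than $b^{0.1}$ cycles with probability at most
$(2b+1)2^{-b^{0.1}}$.

Now take two disjoint segments of $w=\lceil b^{0.8}\rceil$ points, and reveal
the partners of the first segment one by one. This takes at least $w/2$ steps.
Until the second segment is hit, each step hits it with probability at least
$w/2b$. Thus some two such segments fail to be joined with probability at most
$4b^2e^{-w^2/4b}$.

Both bad events are invariant under relabeling $\mathcal X$. After a uniform
relabeling, the true $\psi$ is uniform on its conjugacy class and independent of
$\iota$. Its density relative to a uniform permutation is at most the order of
its centralizer, which is at most $(2b)^{\log^2N}\le e^{\log^3N}$. The bad
events therefore have probability $o(1)$ for the true $\psi$ as well.

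So w.h.p.\ $\phi$ has a cycle of at least $2b^{0.9}$ points. Cutting it into
segments of $w$ points yields $M\ge N^{0.02}$ arcs, any two of which meet at a
free crossing. Proposition \ref{prop:criterion} completes the proof of Theorem
\ref{thm:band}.

\section{Random braids}
\label{sec:braids}

The reduction above uses $2^k$ queries for $k$ types. For random braids we
replace it by an interpolation with polynomially many queries. Both parts of
Theorem \ref{thm:braid} are treated together.

In case (a), $u$ is an indeterminate and $\K=\mathbb{Q}(u)$. In case (b), $u$ is
the primitive $p$th root of unity with $u^{-2}=e^{2\pi i/p}$, and again
$\K=\mathbb{Q}(u)$. Setting $u=1$ is a ring homomorphism from
$\mathbb{Z}[u^{\pm1}]$ to $\mathbb{Z}$ in case (a), and to $\Fp$ in case (b). We
denote it by a bar.

\subsection{The algebra of three strands}

Let $E$ act on $\K^2\otimes\K^2$ as zero on the basis vectors $00,11$, and as
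$\left(\begin{smallmatrix}u^{-1}&-1\\-1&u\end{smallmatrix}\right)$ on the span
of $01,10$. Let $E_i$ be $E$ on strands $i,i+1$. Then $\rho(\sigma_i)=u-E_i$ is
a representation of the braid group, and the closure of a braid $\beta$
satisfies \cite{jones,turaev}
\begin{equation}
 F(\hat\beta)=\tr\left[\operatorname{diag}(u^{-1},u)^{\otimes N}\rho(\beta)\right].
 \label{eq:trace}
\end{equation}
Note that $\bar E=1-P$, so every crossing becomes a swap at $u=1$.

The Temperley--Lieb algebra with basis $1,E_1,E_2,E_1E_2,E_2E_1$ is the algebra
of pairs $(x,Y)$, with $x\in\K$ and $Y$ a $2\times2$ matrix, through
\begin{equation}
 E_1=\left(0,\begin{pmatrix}\delta&1\\0&0\end{pmatrix}\right),\qquad
 E_2=\left(0,\begin{pmatrix}0&0\\1&\delta\end{pmatrix}\right).
 \label{eq:TL}
\end{equation}
This map is an isomorphism because $\delta^2\ne1$. The generator $\sigma_i$ is
$(u,Y_i)$, where $Y_i$ has eigenvalues $u$ and $-u^{-1}$. A three-strand braid
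of exponent sum zero is thus $(1,Y)$ with $Y\in\SL$.

The group generated by $Y_1,Y_2$ is not virtually solvable. Otherwise its
projective image would fix a point of the projective line, preserve a pair of
points, or be one of $A_4,S_4,A_5$. Each $Y_i$ has projective order $2p\ge10$ or
infinity. This excludes the three finite groups, and it prevents $Y_i$ from
exchanging two points. A common fixed point is impossible because $Y_1,Y_2$
generate the full matrix algebra.

By the Tits alternative \cite{tits}, the group contains a nonabelian free group.
Pure braids have finite index. Passing to them and then to commutators, we find
pure braid words $f_1,f_2$ of exponent sum zero whose matrices are free
generators. The signs in any pure braid word $f$ can be changed to give a
trivial braid $f^\circ$, by keeping the strands at three different heights. Put
\[
 g_1=f_1f_2^\circ,\qquad g_2=f_1^\circ f_2 .
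\]
These fixed words have the same matrices as $f_1,f_2$, and they differ from each
other only in their signs. Let $\omega$ be their common unsigned word and
$\lambda$ its length.

\subsection{Necklaces}

A \emph{necklace} is an oriented circle with $3k$ marked points, divided into
$k$ ordered triples. Let the circle carry an index with two values, and let $X$
be an operator on three strands. Cut the circle at the marked points. At each
triple, attach the incoming ends to the inputs of a copy of $X$ and the outgoing
ends to its outputs. The resulting contraction is the \emph{value} of the
necklace at $X$.

\begin{proposition}\label{prop:necklace}
Let $X=(x,Y)$ be a fixed $\mathbb{Z}[u^{\pm1}]$-linear combination of the five
basis elements, with $x=\det Y\in\{0,1\}$. An algorithm as in Theorem
\ref{thm:braid} yields a bounded-error polynomial-time algorithm for the value
of any necklace at $\bar X$.
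\end{proposition}

We prove this in the next two subsections. We may assume that $k$ is large. Put
$d=100k$, and let $s=O(\log k)$ be given by Lemma \ref{lem:escape} in Appendix
\ref{app:escape} for degree $d+k$. Put $R=k^22^{\lambda s}$ and $N=k^C$, where
$C$ is a sufficiently large integer constant.

\subsection{Finding places for the operators}

Sample the unsigned word. In the knot case use rejection, which takes $O(N)$
attempts on average. Mark $\lfloor N^{0.4}\rfloor$ windows of $N^2$ letters,
with stretches of at least $N^{4.5}$ letters before, between, and after them.

Call a window a \emph{site} if its first $\lambda s$ letters of index at most
$3$ spell $\omega^s$. This has probability at least $\frac12\,3^{-\lambda s}$.
The intervening letters have index at least $4$ and do not touch the first three
strands. The $\lambda s$ letters of a site therefore act as a single pure braid
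on those strands.

The random walk on $S_N$ by adjacent transpositions has second eigenvalue
$1-2[1-\cos(\pi/N)]/(N-1)\le1-N^{-3}$ \cite{bacher}, and its spectrum is
symmetric about zero. The permutation of a stretch is thus within
$\sqrt{N!}\,e^{-N^{1.5}}$ in total variation of the uniform law on its coset of
$A_N$. Up to an exponentially small error, the following are then mutually
independent: the unsigned contents of the windows, the permutations accumulated
before each window, and the final permutation. Each of these permutations is
uniform on its coset. Conditioning on a knot is a condition on the final
permutation, of probability about $2/N$, so it preserves the independence.

The final permutation has w.h.p.\ at most $\log^2N$ cycles. Cut a longest cycle
into $3k$ runs of at least $N/(4k\log^2N)$ consecutive strands. Assign the runs
to the marked points of the necklace in cyclic order. Say that a site
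\emph{serves} a triple if its three strands lie, in order, in the runs of that
triple. Each window independently is a site serving a given triple with
probability at least
\[
 \tfrac12\,3^{-\lambda s}(4k\log^2N)^{-3}.
\]
For $C$ large, Chernoff's bound shows that w.h.p.\ every triple is served by at
least $R$ sites. For each triple choose uniformly one of $R$ such sites. Finally
sample all signs, and keep those outside the letters of the chosen sites fixed
from now on.

For an element $X'$ of the three-strand algebra, let $\Phi(X')$ be the trace
(\ref{eq:trace}) with $X'$ in place of the braid at each of the $k$ chosen
sites. It is a homogeneous polynomial of degree $k$ in the five coordinates of
$X'$. For the given $X$ we have $\Phi(X)\in\mathbb{Z}[u^{\pm1}]$. At $u=1$ all
other crossings become swaps, so
\begin{equation}
 \overline{\Phi(X)}=2^{c(D)-1}\times(\text{value of the necklace at }\bar X).
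 \label{eq:necklace}
\end{equation}
Since $p$ is odd, in both cases it suffices to compute $\Phi(X)$.

\subsection{Interpolation with errors}

Let $\mathcal P_j$ be the space of polynomials over $\K$ of degree at most $j$
in the entries of $Y$, modulo $\det Y-1$. The quotient ring is an integral
domain, and
\[
 n_j=\dim\mathcal P_j=\binom{j+4}{4}-\binom{j+2}{4}\sim j^3/3 .
\]
We recover $\Psi=\Phi(1,\cdot)\in\mathcal P_k$ by the Berlekamp--Welch method
(see Ref.~\cite{gemmell}).

Put $Q=3(n_d-1)$, so that $n_{d+k}\le0.35\,Q$. Draw $Q$ independent uniform
words of length $s$ in $g_1,g_2$, with matrices $G_1,\dots,G_Q$. For each $i$,
write word $i$ into all the chosen sites and query the algorithm. Let $y_i$ be
the value that it reports for $F$. The correct value is $\Psi(G_i)$.

Only signs have been changed. Apply Lemma \ref{lem:hide}, regarding the signs at
a site as one variable, with $g=k$ and $\mu=2^{-\lambda s}$. Each query is
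within $o(1)$ of the ensemble. By Markov's inequality, at most $Q/3$ answers are
wrong with probability at least $0.7-o(1)$.

We also claim that w.h.p.\ no nonzero element of $\mathcal P_{d+k}$ vanishes at
$G_i$ for $2Q/3$ indices $i$. Fix a set of $2Q/3$ indices and reveal its
matrices in order. Consider the space of elements vanishing at all matrices
revealed so far. By Lemma \ref{lem:escape}, while this space is nonzero, each
step lowers its dimension with probability at least $1-2^{-10}$. If it stays
nonzero, at least $0.3\,Q$ steps fail to lower it. A union bound over the index
set and the failing steps gives probability at most $4^Q2^{-3Q}=o(1)$.

Assume that both events hold. Find a nonzero solution of the linear system
\begin{equation}
 B(G_i)=y_iA(G_i)\quad(1\le i\le Q),\qquad
 A\in\mathcal P_d,\quad B\in\mathcal P_{d+k}.
\end{equation}
One exists: there are fewer than $n_d$ errors, so some $A\ne0$ vanishes at all
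of them, and we may take $B=A\Psi$. For any solution, $B-A\Psi$ vanishes at
every correct index, so $B=A\Psi$. Thus $A\neq0$, and a second linear system
determines $\Psi$. Linear algebra over $\K$ takes polynomial time. In case (a)
we first replace by zero any answer whose degree is too large for a diagram with
$\ell$ crossings.

If $x=\det Y=1$, then $\Phi(X)=\Psi(Y)$. If $x=\det Y=0$, take any
representative of $\Psi$ of degree at most $k$. It differs from $\Phi(1,\cdot)$
by a multiple of $\det-1$, so their parts of degree $k$ differ by a multiple of
$\det$. Its part of degree $k$, evaluated at $Y$, is therefore $\Phi(0,Y)$.
Equation (\ref{eq:necklace}) now gives the value of the necklace with
probability at least $2/3$. This proves Proposition \ref{prop:necklace}.

\subsection{The whole polynomial}

Take $X=(\delta-E_1)E_2$. It has $x=\det Y=0$ and
$\bar X=(1+P_{12})(1-P_{23})$. Given a system of $k$ chords, turn each chord
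into a triple. Its endpoints are points $1$ and $2$, and point $3$ is placed
immediately after point $2$. The factor $1-P_{23}$ then reduces to the scalar
$1-2=-1$, since its swap splits off a closed strand. The value of the necklace
is $(-1)^k\sum_S2^{c(S)}$, summed over all sets of chords.

Let $H$ be a connected plane graph with $k$ edges and $v$ vertices. Orient its
medial graph so that the faces containing vertices of $H$ lie to the left. An
Euler circuit of this directed graph visits each vertex twice, and so defines a
system of $k$ chords. Sets of chords correspond to the noncrossing smoothings of
the medial graph, and hence to sets $A$ of edges of $H$. If the spanning
subgraph $A$ has $\nu(A)$ components, the smoothing has $2\nu(A)+|A|-v$ circles.
This gives the known identity \cite{lasvergnas}
\begin{equation}
 \sum_S2^{c(S)}=2^{-v}\sum_A4^{\nu(A)}2^{|A|}=2\,T(H;3,3),
\end{equation}
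where $T$ is the Tutte polynomial. We have extracted a four-state Potts
partition function of an arbitrary plane graph from random braids. Computing
$T(H;3,3)$ for planar $H$ is $\#\mathrm{P}$-hard \cite{vertigan}. This proves
Theorem \ref{thm:braid}(a).

\subsection{A single root of unity}

Take $X=1+\delta E_1E_2-E_1$. By Eq.~(\ref{eq:TL}), it has $x=1$ and
$Y=\left(\begin{smallmatrix}1&\delta^2-1\\0&1\end{smallmatrix}\right)$. Over
$\Fp$ the upper right entry becomes $3\ne0$. By Lemma \ref{lem:modp} in Appendix
\ref{app:modp}, necklace values at $\bar X$ determine the number of independent
sets of any graph modulo $p$. That problem is $\mathrm{Mod}_p\mathrm{P}$-hard
\cite{faben}. This proves Theorem \ref{thm:braid}(b).

\section{Conclusions}

Under rETH, the exact Jones polynomial of a random band link ceases to be
computable w.h.p.\ in polynomial time at $Z=1$, where the underlying graph
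acquires a giant component. In this sense a transition of random graphs carries
over to random links, as Ref.~\cite{hrn} proposed. Under the same hypothesis, an
average of $L^\eta$ random defects, up to a constant factor, is enough to prove
hardness for lattice knots. For random braids of polynomial length at least
$N^5$, exact computation is hard on nine tenths of the samples, even at a single
root of unity of prime order $p\ge5$.

All of these results concern exact values. They do not prove the approximation
conjecture of Ref.~\cite{mann}, and they do not assert a thermodynamic
spin-glass transition. Theorems \ref{thm:band} and \ref{thm:lattice} exclude
only success probabilities that tend to one, and the point $Z=1$ is not covered.
Our method also needs a long component to act as a wire. Whether the links of a
bond-diluted square lattice become hard exactly at the percolation threshold
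remains open.

\appendix

\section{Random products avoid subvarieties}
\label{app:escape}

The induction on dimension below is a probabilistic form of the ``escape from
subvarieties'' argument \cite{emo,bgt}. We need a word length that is only
logarithmic in the degree.

\begin{lemma}\label{lem:escape}
Let two matrices in $\SL(\K)$ be free generators. For $d\ge2$ there is an
$s=O(\log d)$ such that every nonzero $f\in\mathcal P_d$ vanishes at a uniform
product of $s$ of these matrices with probability at most $2^{-10}$.
\end{lemma}

\begin{proof}
Work over the algebraic closure of $\K$. Call a uniform product of $s_0$
matrices a \emph{block}. A proper closed subgroup of $\SL$ is virtually
solvable, so it meets the free group in a cyclic group. A cyclic subgroup has at
most $4s_0+1$ elements of word length at most $2s_0$. The $2^{s_0}$ possible
blocks are distinct. Hence a block lies in a given coset of a proper closed
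subgroup with probability at most $\theta=(4s_0+1)2^{-s_0}$.

Define the degree of a closed set as the sum of the degrees of its irreducible
components. It is invariant under translation, and it is submultiplicative under
intersection by the B\'ezout inequality \cite{heintz}. For $j\le2$, let
$p_j(\Delta)$ be the largest probability that a product of $j+1$ independent
blocks lies in a closed set $\mathcal V\subset\SL$ of dimension at most $j$ and
degree at most $\Delta$. Clearly $p_0(\Delta)\le\Delta\theta$.

For $j\ge1$, write the product as $ww'$, where $w$ is the first block, and let
$\tilde w$ be an independent copy of $w$. By the Cauchy--Schwarz inequality,
\[
 \Pr(ww'\in\mathcal V)^2\le
 \Pr\left(w'\in w^{-1}\mathcal V\cap\tilde w^{-1}\mathcal V\right).
\]
The intersection has degree at most $\Delta^2$. Its dimension is less than $j$
unless $w^{-1}\mathcal V_1=\tilde w^{-1}\mathcal V_2$ for two $j$-dimensional
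components of $\mathcal V$, possibly equal. Given $\tilde w$, this equation
confines $w$ to a coset of the stabilizer of $\mathcal V_1$, which is a proper
closed subgroup. Therefore
\[
 p_j(\Delta)^2\le\Delta^2\theta+p_{j-1}(\Delta^2),\qquad\text{and so}\qquad
 p_2(\Delta)^2\le\Delta^2\big(\theta+\sqrt{2\theta}\big).
\]
The zero set of $f$ in $\SL$ has dimension at most $2$ and degree at most $2d$.
Take $s=3s_0$, with $s_0$ a sufficiently large multiple of
$\lceil\log d\rceil$.
\end{proof}

\section{Necklaces modulo a prime}
\label{app:modp}

The proof stores a bit in the singlet space of four spins, as in quantum
computation with exchange interactions \cite{divincenzo}.

\begin{lemma}\label{lem:modp}
Let $p\ge5$ be prime, and let $\bar X=(1,Y)$ over $\Fp$, with $Y\ne1$ unipotent.
Counting independent sets modulo $p$ reduces in polynomial time to evaluating
necklaces at $\bar X$.
\end{lemma}

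\begin{proof}
The group algebras of $S_3$ and $S_4$ over $\Fp$ are semisimple. At $u=1$, the
entries of $(x,Y)$ are the actions on the trivial and two-dimensional
representations of $S_3$. These occur in $(\Fp^2)^{\otimes3}$ with
multiplicities $4$ and $2$. Put $\Pi_0=(1-P)/2$ and $\Pi_1=(1+P)/2$, with traces
$1$ and $3$. Each gadget below has size bounded in terms of $p$, and we ignore
known nonzero scalar factors.

(1) \emph{Arbitrary wiring.} Apply copies of $\bar X$ in succession to ordered
triples of $m$ wires, follow them by an $m$-cycle, and take the trace. The
result is the value of a necklace. Reordering the three wires conjugates $Y$ by
$S_3$, which fixes no line. Two nontrivial unipotent matrices with different
fixed lines generate $\SL(\Fp)$. We thus have every gate $(1,Y')$ with
$Y'\in\SL(\Fp)$. These include the three-cycles, and so give all even
permutations of the wires.

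Any closed network of such gates, with outputs joined to inputs, is the trace of
their tensor product times a permutation. Adding one idle wire, or two exchanged
idle wires, multiplies the trace by $2$. We may therefore assume that $m$ is odd
and the permutation is even. It then differs from an $m$-cycle by an even
permutation. Hence all closed networks can be evaluated.

(2) \emph{Two-strand gates.} Use a basis in which $P_{12}$ is
$(1,\operatorname{diag}(-1,1))$, with rows and columns numbered $0,1$. Closing
the third wire of $(1,Y')$ gives
\[
 2Y'_{00}\,\Pi_0+\tfrac13(4+2Y'_{11})\,\Pi_1 .
\]
The diagonal of $Y'\in\SL(\Fp)$ is arbitrary, so we obtain every combination of
$\Pi_0$ and $\Pi_1$. The gates $\zeta\Pi_0+\Pi_1=(1,\operatorname{diag}(\zeta,1))$
then give every invertible pair $(x,Y')$.

We also obtain $1-P$, whose entries are $\epsilon_{ab}\epsilon_{cd}$, with
$\epsilon$ the antisymmetric symbol. It supplies one cup and one cap. Cups and
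caps occur equally often in a closed network, so we may now bend legs freely
with $\epsilon$.

(3) \emph{A three-strand projector.} Let
$\Lambda=(0,1)=1-\frac13(P_{12}+P_{13}+P_{23})$. Exchanging the input and output
of the third strand by bending is an involution. It fixes $1$ and $P_{12}$ and
sends $P_{i3}$ to $1-P_{i3}$. It therefore sends $\Lambda$ to
\[
 \tfrac13(1-P_{12}+P_{13}+P_{23})
 =\left(\tfrac23,\operatorname{diag}(1,-\tfrac13)\right).
\]
This pair is invertible, so $\Lambda$ is available.

(4) \emph{The singlet space of four strands.} Under $S_4$, the space
$(\Fp^2)^{\otimes4}$ consists of trivial representations, copies of
$U=\{y\in\Fp^4:\sum y_i=0\}$, and one two-dimensional representation $W$. The
space $W$ is spanned by the pairings of the four legs by $\epsilon$. A gate
$(x,Y')$ on strands $1,2,3$ acts as $Y'$ on $W$ and on the plane $y_4=0$ of $U$.
It acts as $x$ on the trivial representations and on $(1,1,1,-3)\in U$.

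Let $O$ be the gate $\Pi_1-2\Pi_0$ on strands $3,4$. It sends $y=(1,1,-2,0)$ to
$(1,1,1,-3)$, and it fixes $y'=(1,-1,0,0)$. Thus $\Lambda O\Lambda$ maps $U$
onto the line of $y'$. Follow it by an invertible three-strand gate sending $y'$
to $y$, and then by $\Lambda O\Lambda$ again. The product vanishes on $U$ and on
the trivial representations, and it is invertible on $W$. With one more
three-strand gate, we obtain every invertible operator on $W$, extended by zero.

(5) \emph{Independent sets.} The other summands are orthogonal to $W$ under the
invariant form $\epsilon^{\otimes4}$. Bending therefore turns the operators of
step (4) into all nondegenerate tensors in $W\otimes W$. Bending two of its four
legs identifies $W$ with the span of $\Pi_0$ and $\Pi_1$. In particular, we have
the gate
\[
 \Pi_0\otimes\Pi_0+\Pi_0\otimes\Pi_1+\Pi_1\otimes\Pi_0 .
\]
Given a graph, use two wires for each vertex. Apply this gate for each edge,
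apply $\Pi_0+\frac13\Pi_1$ for each vertex, and take the trace. An assignment of
$\Pi_0$ or $\Pi_1$ to the vertices contributes $1$ if the vertices assigned
$\Pi_1$ form an independent set, and $0$ otherwise.
\end{proof}

\begin{thebibliography}{99}
\bibitem{monasson} R. Monasson, R. Zecchina, S. Kirkpatrick, B. Selman, and
L. Troyansky, Nature {\bf 400}, 133 (1999).
\bibitem{decelle} A. Decelle, F. Krzakala, C. Moore, and L. Zdeborov\'a,
Phys. Rev. E {\bf 84}, 066106 (2011).
\bibitem{hrn} D. Hu, P. Ronhovde, and Z. Nussinov, \emph{The stability to
instability transition in the structure of large scale networks},
arXiv:1204.4167.
\bibitem{jvw} F. Jaeger, D. L. Vertigan, and D. J. A. Welsh, Math. Proc.
Cambridge Philos. Soc. {\bf 108}, 35 (1990).
\bibitem{vertigan} D. Vertigan, SIAM J. Comput. {\bf 35}, 690 (2005).
\bibitem{kuperberg} G. Kuperberg, Theory Comput. {\bf 11}, 183 (2015).
\bibitem{nechaev} S. Nechaev, \emph{Statistics of knots and entangled random
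walks}, arXiv:cond-mat/9812205.
\bibitem{vasilyev} O. A. Vasilyev and S. K. Nechaev, arXiv:cond-mat/0111091.
\bibitem{mann} R. L. Mann and M. J. Bremner, \emph{On the complexity of random
quantum computations and the Jones polynomial}, arXiv:1711.00686.
\bibitem{lipton} R. J. Lipton, in \emph{Distributed Computing and Cryptography}
(AMS, 1991), p.~191.
\bibitem{gemmell} P. Gemmell and M. Sudan, Inf. Process. Lett. {\bf 43}, 169
(1992).
\bibitem{bouland} A. Bouland, B. Fefferman, C. Nirkhe, and U. Vazirani,
Nat. Phys. {\bf 15}, 159 (2019).
\bibitem{gamarnik} D. Gamarnik and E. C. K{\i}z{\i}lda\u{g}, Ann. Appl. Probab.
{\bf 31}, 1474 (2021).
\bibitem{bbb} E. Boix-Adser\`a, M. Brennan, and G. Bresler, \emph{The
average-case complexity of counting cliques in Erd\H{o}s--R\'enyi hypergraphs},
in Proc. 60th IEEE FOCS (2019).
\bibitem{birmanlin} J. S. Birman and X.-S. Lin, Invent. Math. {\bf 111}, 225
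(1993).
\bibitem{barnatan} D. Bar-Natan, Topology {\bf 34}, 423 (1995).
\bibitem{kauffman} L. H. Kauffman, Discrete Appl. Math. {\bf 25}, 105 (1989).
\bibitem{bkl} J. Birman, K. H. Ko, and S. J. Lee, Adv. Math. {\bf 139}, 322
(1998).
\bibitem{rudolph} L. Rudolph, Comment. Math. Helv. {\bf 58}, 1 (1983).
\bibitem{chkx} J. Chen, X. Huang, I. A. Kanj, and G. Xia, J. Comput. Syst. Sci.
{\bf 72}, 1346 (2006).
\bibitem{vv} L. G. Valiant and V. V. Vazirani, Theor. Comput. Sci. {\bf 47}, 85
(1986).
\bibitem{flw} M. H. Freedman, M. Larsen, and Z. Wang, Commun. Math. Phys.
{\bf 227}, 605 (2002).
\bibitem{schramm} O. Schramm, Israel J. Math. {\bf 147}, 221 (2005).
\bibitem{bk} N. Berestycki and G. Kozma, \emph{Cycle structure of the
interchange process and representation theory}, Bull. Soc. Math. France
{\bf 143}, 265 (2015).
\bibitem{jones} V. F. R. Jones, Ann. Math. {\bf 126}, 335 (1987).
\bibitem{turaev} V. G. Turaev, Invent. Math. {\bf 92}, 527 (1988).
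\bibitem{tits} J. Tits, J. Algebra {\bf 20}, 250 (1972).
\bibitem{bacher} R. Bacher, J. Algebra {\bf 167}, 460 (1994).
\bibitem{lasvergnas} M. Las Vergnas, J. Combin. Theory B {\bf 45}, 367 (1988).
\bibitem{faben} J. Faben, \emph{The complexity of counting solutions to
generalised satisfiability problems modulo $k$}, arXiv:0809.1836.
\bibitem{emo} A. Eskin, S. Mozes, and H. Oh, Invent. Math. {\bf 160}, 1 (2005).
\bibitem{bgt} E. Breuillard, B. Green, and T. Tao, Geom. Funct. Anal. {\bf 21},
774 (2011).
\bibitem{heintz} J. Heintz, Theor. Comput. Sci. {\bf 24}, 239 (1983).
\bibitem{divincenzo} D. P. DiVincenzo, D. Bacon, J. Kempe, G. Burkard, and
K. B. Whaley, Nature {\bf 408}, 339 (2000).
\end{thebibliography}

\end{document}
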